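# Conjugate gradient algorithms with prescribed step lengths: the exact worst case on convex quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step lengths $\alpha_j$ of conjugate gradient algorithms are known to be erratic. We ask what they imply about convergence. For quadratic functions with Hessian $A\succeq\mu I$, $\mu>0$, in exact arithmetic and unrestricted dimension, we determine the exact worst-case error for every prescribed sequence of step lengths in $(0,1/\mu)$. In particular, the relative error in the $A$-norm is at most $1/\cosh(\sum_j\sqrt{\mu\alpha_j})$. If also $A\preceq LI$, then, up to a constant and two exceptional steps, the Chebyshev bound is multiplied by $\exp(-\sum_j J(\alpha_j))$. Here $J$ is a relative entropy which vanishes only at the heavy-ball step length, and which cannot be increased at any point. Thus a long run can be erratic, or nearly as slow as the Chebyshev bound, but not both. For differentiable uniformly convex functions, with known $\mu$ and exact line search, we give a two-term algorithm based on the modified secant condition. It reduces to the linear conjugate gradient method on quadratics and satisfies a bound of the same square-root type, with corrected step lengths and a smaller constant in the exponent.

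**MSC:** 65F10, 65K05, 90C25

**Keywords:** Unconstrained optimization, conjugate gradient method, step length, worst-case analysis, modified secant condition

## 1. Introduction

We study the problem

$$\min\{f(x):x\in R^n\},\tag{1.1}$$

where $f$ is differentiable and uniformly convex, with minimizer $x^*$ and minimum $f^*$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. A conjugate gradient algorithm has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0.\tag{1.2}$$

Nocedal [12] drew attention to the unpredictable behavior of the step lengths $\alpha_k$. This is one of two starting points of Andrei's algorithm ACGMSEC [2], which rescales each Wolfe step by an acceleration factor. The other is the modified secant condition of Zhang, Deng and Chen [18], which brings into $\beta_k$ the quantity

$$\eta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k.\tag{1.3}$$

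Below, $\alpha_k$ is always the step finally taken, after any rescaling. On a quadratic with positive definite Hessian $A$, the accelerated step is exact, $\eta_k=0$, and Powell's restart test is never met. So ACGMSEC is then the linear conjugate gradient method of Hestenes and Stiefel [7], which we call CG. Even here the step lengths can be any positive numbers. This suggests a question: *how slowly can the algorithm converge, given the step lengths that it has taken?*

Let $e_k=\|x_k-x^*\|_A/\|x_0-x^*\|_A$. For $A\succeq\mu I$ we find the supremum of $e_k$ over all quadratic problems with prescribed $\alpha_0,\dots,\alpha_{k-1}\in(0,1/\mu)$. A consequence is

$$e_k\le 1\Big/\cosh\Big(\sum_{j<k}\sqrt{\mu\alpha_j}\Big),\tag{1.4}$$

in which the largest eigenvalue does not appear. If $\mu I\preceq A\preceq LI$, the classical Chebyshev bound [5] is

$$e_k\le2q^k,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=L/\mu.\tag{1.5}$$

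For $k\ge2$, and until the method terminates, we prove that

$$e_k\le4q^{k-2}\exp\Big(-\sum_j J(\alpha_j)\Big),\tag{1.6}$$

where the sum omits the first step and the longest remaining one. The function $J$ is positive except at Polyak's heavy-ball step $\alpha^*=4/(\sqrt L+\sqrt\mu)^2$ [13]. So both long and short steps improve the guarantee.

Two lines of earlier work are closest. The Gauss–Radau bound, in the form of Meurant and Tichý [10], estimates the error from $\mu$ and all the coefficients $\alpha_j$ and $\beta_j$. Its recurrence underlies our extremal examples. Karimi and Vavasis [8], building on Bubeck, Lee and Singh [3], showed that a potential which dominates $f_k-f^*$ decreases along CG by the factor $1-\sqrt{\mu/L}$. If the observed decrease of $f$ is inserted in their proof, this factor becomes $1-\sqrt{\mu\alpha_j}$. We show that the true factor is its square. The difference is essential for (1.6), since at $\alpha^*$ the unsquared factor gives only half of the Chebyshev exponent. The worst case for a prescribed *spectrum* is due to Greenbaum [6]. We know of no earlier treatment of prescribed step lengths.

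The paper proceeds as follows. Section 2 characterizes the runs of CG by two discrete Hardy inequalities. Section 3 gives the exact worst cases. Section 4 proves (1.6) and the optimality of $J$. In section 5 we use $\eta_k$ to obtain a bound of the type (1.4) for nonquadratic functions, assuming known $\mu$ and exact line search. Section 6 contains comparisons.

## 2. Conjugate gradient algorithms with prescribed step lengths

In sections 2–4, a *problem* consists of a function $f(x)=\frac12x^TAx-b^Tx$, with $A$ symmetric positive definite of any dimension, and a point $x_0\ne x^*$. Arithmetic is exact. Let $\ell$ be the first index for which CG gives $g_\ell=0$, and put

$$N_j=\|g_j\|^2,\qquad E_j=\|x_j-x^*\|_A^2=2(f_j-f^*).$$

We use the following facts from [7]. The gradients are mutually orthogonal, the steps $s_j$ are mutually conjugate, $\beta_j=N_{j+1}/N_j$, and for $j<\ell$

$$d_j=-N_j\sum_{i\le j}\frac{g_i}{N_i},\qquad s_j^TAs_j=\alpha_jN_j=E_j-E_{j+1}.\tag{2.1}$$

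Summing the steps gives $x_0-x^*=\sum_{j<\ell}E_jg_j/N_j$, and therefore

$$\|x_0-x^*\|^2=\sum_{j<\ell}E_j^2/N_j.\tag{2.2}$$

That arbitrary positive coefficients occur in CG also goes back to [7]. We need this fact together with the location of the spectrum.

**Lemma 2.1.** *Any positive numbers $\alpha_j,N_j$, $0\le j<\ell$, are generated by CG on some problem of dimension $\ell$. For real sequences $c_0=0,c_1,\dots,c_\ell$, consider the inequalities*

$$\sum_{j<\ell}N_j(c_{j+1}-c_j)^2\ \ge\ \mu\sum_{j<\ell}\alpha_jN_jc_{j+1}^2,\tag{2.3}$$

$$\sum_{j<\ell}N_j(c_{j+1}-c_j)^2\ \le\ L\sum_{j<\ell}\alpha_jN_jc_{j+1}^2.\tag{2.4}$$

*If $A\succeq\mu I$, then (2.3) holds for all such sequences. If $A\preceq LI$, then (2.4) does. In dimension $\ell$ both converses are true.*

**Proof.** Choose orthogonal vectors $g_0,\dots,g_{\ell-1}\in R^\ell$ with $\|g_j\|^2=N_j$, and put $g_\ell=0$. Define $d_j$ by (2.1) and let $s_j=\alpha_jd_j$. The $s_j$ form a basis, so we may define $A$ by $As_j=g_{j+1}-g_j$.

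Now $d_i^Tg_j$ equals $-N_i$ for $j\le i$, and zero for $j>i$. Hence $s_i^TAs_j$ equals $\alpha_iN_i$ for $i=j$, and zero otherwise. So $A$ is symmetric positive definite. Take $x_0=0$, $b=-g_0$ and $x_{j+1}=x_j+s_j$. The gradient at $x_j$ is $g_j$, each line search is exact, and (1.2) holds with $\beta_j=N_{j+1}/N_j$. This is the required run.

On any problem, let $z=\sum_{j<\ell}c_{j+1}s_j$. Summation by parts gives $Az=-\sum_{j<\ell}(c_{j+1}-c_j)g_j$. Thus (2.3) says that $z^TA^2z\ge\mu z^TAz$, and (2.4) says that $z^TA^2z\le Lz^TAz$. In dimension $\ell$ the vector $z$ is arbitrary. ■

Taking $c_i=0$ for $i\le j$ and $c_i=1$ for $i>j$ in (2.3) gives

$$\mu E_j\le N_j.\tag{2.5}$$

Taking only $c_{j+1}$ nonzero in (2.4) gives $N_j+N_{j+1}\le L\alpha_jN_j$. Therefore, if the spectrum lies in $[\mu,L]$, then $1/L<\alpha_j<1/\mu$ whenever $g_{j+1}\ne0$.

To construct examples we use a local criterion.

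**Lemma 2.2.** *Inequality (2.3) holds for all sequences if there are $u_0\in(0,1]$ and $u_1,\dots,u_{\ell-1}\in(0,1)$ such that*

$$\frac{u_{j+1}N_{j+1}}{1-u_{j+1}}\le(u_j-\mu\alpha_j)N_j\quad(j<\ell-1),\qquad u_{\ell-1}\ge\mu\alpha_{\ell-1}.\tag{2.6}$$

*Inequality (2.4) holds for all sequences if there are $u_0,\dots,u_{\ell-1}>1$ such that*

$$\frac{u_{j+1}N_{j+1}}{u_{j+1}-1}\le(L\alpha_j-u_j)N_j\quad(j<\ell-1),\qquad u_{\ell-1}\le L\alpha_{\ell-1}.\tag{2.7}$$

**Proof.** For $j\ge1$ we have the identity

$$(c_{j+1}-c_j)^2=u_jc_{j+1}^2-\frac{u_j}{1-u_j}c_j^2+\frac{\big((1-u_j)c_{j+1}-c_j\big)^2}{1-u_j}.$$

The last term is nonnegative in the first case and nonpositive in the second. Drop it, multiply by $N_j$ and sum. For $j=0$ use $c_1^2\ge u_0c_1^2$ in the first case and $c_1^2\le u_0c_1^2$ in the second. By (2.6) the resulting coefficient of $c_{j+1}^2$ is at least $\mu\alpha_jN_j$. By (2.7) it is at most $L\alpha_jN_j$. ■

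When $u_0=1$ and the first relation in (2.6) is an equality, the numbers $u_j/\mu$ are the Gauss–Radau coefficients of [10].

## 3. Convergence analysis

For fixed step lengths, (2.3) is linear in the unknown numbers $N_j$. We choose the test sequence so that these numbers cancel or telescope. This is a discrete form of Agmon's weighted estimates [1].

**Worst case with a lower bound on the spectrum.** Fix $\mu>0$, $k\ge1$ and $\alpha_0,\dots,\alpha_{k-1}\in(0,1/\mu)$. Put $r_j=\sqrt{\mu\alpha_j}$ and define

$$C_0=0,\qquad C_{j+1}=\frac{C_j+r_j\sqrt{1+C_j^2-r_j^2}}{1-r_j^2}.\tag{3.1}$$

Equivalently, $C_{j+1}$ is the unique solution of

$$C_{j+1}-C_j=r_j\sqrt{1+C_{j+1}^2}.\tag{3.2}$$

**Theorem 3.1.** *Over all problems with $A\succeq\mu I$ on which the first $k$ step lengths of CG are $\alpha_0,\dots,\alpha_{k-1}$,*

$$\sup\frac{f_k-f^*}{f_0-f^*}=\frac1{1+C_k^2},\tag{3.3}$$

$$\sup\frac{f_k-f^*}{\|g_0\|^2}=\frac{1-\mu\alpha_0}{2\mu}\prod_{j=1}^{k-1}\big(1-\sqrt{\mu\alpha_j}\big)^2.\tag{3.4}$$

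*Both suprema are approached in dimension $k+1$.*

**Proof.** In (2.3) let $c_j=c_k$ for $j>k$. Since $\sum_{k\le j<\ell}\alpha_jN_j=E_k$, we get

$$\mu c_k^2E_k\le\sum_{j<k}N_j\big[(c_{j+1}-c_j)^2-r_j^2c_{j+1}^2\big].\tag{3.5}$$

First take $c_j=C_j$ for $j\le k$. By (3.2) the bracket equals $r_j^2$, so the right side is $\mu(E_0-E_k)$. This is the upper bound in (3.3).

Next take $c_1=1$ and $c_{j+1}=c_j/(1-r_j)$ for $1\le j<k$. The first bracket is $1-r_0^2$ and all the others vanish. This is the upper bound in (3.4).

For sharpness, fix either of the two sequences and put $u_j=1-c_j/c_{j+1}$ for $j<k$. In both cases $u_0=1$, and $r_j\le u_j<1$ for $j\ge1$. In particular $u_j>r_j^2$. For $0<\varepsilon<1$ set $\ell=k+1$, $u_k=\varepsilon$, $\alpha_k=\varepsilon/\mu$, and

$$N_0=1,\qquad N_{j+1}=N_j(u_j-r_j^2)\frac{1-u_{j+1}}{u_{j+1}}\quad(j<k).$$

By Lemmas 2.1 and 2.2 these positive numbers come from a problem of dimension $k+1$ with $A\succeq\mu I$.

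Let $W_0=0$ and $W_{j+1}=N_j(u_j-r_j^2)c_{j+1}^2$. The definition of $N_j$ and the relation $c_j=(1-u_j)c_{j+1}$ give $W_j=N_ju_j(1-u_j)c_{j+1}^2$ for $j<k$. Hence

$$W_{j+1}-W_j=N_j(u_j^2-r_j^2)c_{j+1}^2,$$

which is the $j$-th term of (3.5). So the right side of (3.5) equals

$$W_k=\frac{\varepsilon N_kc_k^2}{1-\varepsilon}=\frac{\mu c_k^2E_k}{1-\varepsilon}.$$

Thus (3.5) is an equality up to the factor $1-\varepsilon$. Letting $\varepsilon\to0$ proves both claims. ■

The recursion (3.1) can be estimated in closed form. The first upper bound below implies (1.4).

**Corollary 3.1.** *Let $j^*<k$ be an index of a longest step. The supremum $R_k=(1+C_k^2)^{-1/2}$ of $e_k$ over the problems of Theorem 3.1 satisfies*

$$\prod_{j<k}(1-r_j)\le R_k\le\min\Big\{\frac1{\cosh\big(\sum_{j<k}\operatorname{artanh}r_j\big)},\ \ 2\prod_{j<k,\ j\ne j^*}(1-r_j)\Big\}.\tag{3.6}$$

**Proof.** Write $C_j=\sinh\varphi_j$, so that $R_k=1/\cosh\varphi_k$. With $h_j=\varphi_{j+1}-\varphi_j>0$, equation (3.2) becomes

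$$r_j=\sinh h_j-(\cosh h_j-1)\tanh\varphi_{j+1}.$$

Since $\tanh h_j\le\tanh\varphi_{j+1}<1$, it follows that $1-e^{-h_j}\le r_j\le\tanh h_j$. The second inequality gives the bound with $\cosh$. With $P_j=\prod_{i<j}(1-r_i)$, the first gives $e^{-\varphi_j}\ge P_j$, and hence $R_k\ge P_k$.

Using (3.2) again,

$$(1-r_j)C_{j+1}=C_j+r_je^{-\varphi_{j+1}}\ge C_j+r_jP_{j+1}.$$

Put $\lambda=1-r_{j^*}$. Multiplying by $P_j$ and using $P_{j+1}\ge\lambda P_j$, we obtain

$$P_{j+1}C_{j+1}-P_jC_j\ge(P_j-P_{j+1})P_{j+1}\ge\tfrac\lambda2(P_j^2-P_{j+1}^2).$$

Summation gives $C_k\ge\frac\lambda2(P_k^{-1}-P_k)$. Therefore $1+C_k^2\ge\frac{\lambda^2}4(P_k^{-1}+P_k)^2$, and $R_k\le2P_k/\lambda$. ■

**Worst case with no information on the spectrum.** If the error is measured against the initial distance, the step lengths alone suffice.

**Theorem 3.2.** *Let $k\ge1$, let $\alpha_0,\dots,\alpha_{k-1}$ be positive, and define*

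$$\sigma_0=0,\qquad\sigma_{j+1}=\sqrt{\alpha_j}+\sqrt{\sigma_j^2+\alpha_j}.\tag{3.7}$$

*Over all problems on which these are the first $k$ step lengths of CG,*

$$\sup\frac{f_k-f^*}{\|x_0-x^*\|^2}=\frac1{2\sigma_k^2}\le\frac1{2\big(\sum_{j<k}\sqrt{\alpha_j}\big)^2}.\tag{3.8}$$

**Proof.** We may assume that $E_k>0$. For $j<k$ write $E_j=(1+h_j)E_{j+1}$, so that $N_j=h_jE_{j+1}/\alpha_j$. Then

$$\sigma_j^2E_j+\frac{E_j^2}{N_j}=\Big[\sigma_j^2+2\alpha_j+(\sigma_j^2+\alpha_j)h_j+\frac{\alpha_j}{h_j}\Big]E_{j+1}\ge\sigma_{j+1}^2E_{j+1},$$

with equality when $h_j^2=\alpha_j/(\sigma_j^2+\alpha_j)$. Summing and using (2.2), we get $\|x_0-x^*\|^2\ge\sigma_k^2E_k$.

Conversely, put $E_k=1$ and define $E_j$ and $N_j$ for $j<k$ by these optimal $h_j$. Let $\ell=k+1$, $\alpha_k=\varepsilon$ and $N_k=1/\varepsilon$. The problem supplied by Lemma 2.1 has $\|x_0-x^*\|^2=\sigma_k^2+\varepsilon$, which proves sharpness. The last inequality in (3.8) follows from $\sigma_{j+1}\ge\sigma_j+\sqrt{\alpha_j}$. ■

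## 4. Variation of the step lengths

Now let $0<\mu<L$, and let $\kappa$, $q$ and $\alpha^*$ be as in section 1. For $\alpha\in(1/L,1/\mu)$ define

$$\theta=\frac1{\sqrt\kappa+1},\qquad t=\frac{\sqrt{L\alpha}-1}{\sqrt\kappa-1},\qquad J(\alpha)=\theta\ln\frac\theta t+(1-\theta)\ln\frac{1-\theta}{1-t}.\tag{4.1}$$

Here $0<t<1$, and $J$ is the relative entropy of two Bernoulli distributions. It is nonnegative and vanishes only for $t=\theta$, that is, for $\alpha=\alpha^*$. Since $\sqrt{L\alpha}-1=qt/\theta$ and $1-\sqrt{\mu\alpha}=q(1-t)/(1-\theta)$, we have

$$\big(1-\sqrt{\mu\alpha}\big)^{1-\theta}\big(\sqrt{L\alpha}-1\big)^\theta=q\exp(-J(\alpha)).\tag{4.2}$$

**Theorem 4.1.** *Suppose that $\mu I\preceq A\preceq LI$, $k\ge2$ and $g_k\ne0$. Let $S$ be obtained from $\{1,\dots,k-1\}$ by removing one index at which $\alpha_j$ is largest on this set. Then*

$$e_k\le4q^{k-2}\exp\Big(-\sum_{j\in S}J(\alpha_j)\Big).\tag{4.3}$$

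**Proof.** The index $j^*$ of Corollary 3.1 can be chosen outside $S$. Hence

$$e_k\le2\prod_{j\in S}\big(1-\sqrt{\mu\alpha_j}\big).\tag{4.4}$$

In (2.4) take $c_1=1$, then $c_{j+1}=-c_j/(\sqrt{L\alpha_j}-1)$ for $1\le j<k$, and $c_j=0$ for $j>k$. For $1\le j<k$ we have $c_{j+1}-c_j=\sqrt{L\alpha_j}\,c_{j+1}$, so these terms cancel. What remains is

$$N_0+N_kc_k^2\le L\alpha_0N_0\le LE_0.$$

Using (2.5), and $\sqrt{L\alpha_j}-1<\sqrt\kappa$ for the removed index, we get

$$e_k\le\sqrt\kappa\prod_{j=1}^{k-1}\big(\sqrt{L\alpha_j}-1\big)\le\kappa\prod_{j\in S}\big(\sqrt{L\alpha_j}-1\big).\tag{4.5}$$

Raise (4.4) to the power $1-\theta$ and (4.5) to the power $\theta$, and multiply. By (4.2) this gives (4.3) with the constant $2(\kappa/2)^\theta$. That constant is at most 4, because $\kappa\le4\cdot2^{\sqrt\kappa}$. ■

It follows that in a slow run the total deviation of the steps from $\alpha^*$ is bounded independently of the length of the run.

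**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $\nu_j=|\sqrt{\alpha_j/\alpha^*}-1|$. If $e_k\ge q^k/K$ for some $K>0$, then*

$$\sum_{j\in S}\frac{\nu_j^2}{1+2\nu_j}\le\frac{\sqrt\kappa+1}2\,\ln\frac{4K}{q^2}.\tag{4.6}$$

**Proof.** For $\alpha=\alpha_j$ put $z=t/\theta$. The second term of $J$ is at least $t-\theta$, so

$$J(\alpha_j)\ge\theta(z-1-\ln z)\ge\frac{\theta|z-1|^2}{2(1+|z-1|)}.$$

Since $\sqrt{L\alpha^*}=1+q$, we have $|z-1|=(1+q)\nu_j/q\ge2\nu_j$. Therefore $J(\alpha_j)\ge2\theta\nu_j^2/(1+2\nu_j)$. Now apply (4.3). ■

For example, if $e_k\ge q^{(1+\varepsilon)k}$ with $\varepsilon\ge0$, then for fixed $\kappa$ the mean of the terms in (4.6) is at most $\varepsilon/q+O(1/k)$.

The next theorem shows that, without an assumption of slowness, the step lengths are indeed arbitrary. It also shows that $J$ is optimal.

**Theorem 4.2.** *(i) Any numbers $\alpha_0,\dots,\alpha_k\in(1/L,1/\mu)$ are the step lengths of CG on a problem of dimension $k+1$ with $\mu I\preceq A\preceq LI$. With $\omega_j=\alpha_j^{-1/2}$, the problem can be chosen so that $e_k^2\ge\kappa^{-1}\prod_{j<k}B_j$, where*

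$$B_j=\alpha_j\min\big\{(\omega_j-\sqrt\mu)(\omega_{j+1}-\sqrt\mu),\ (\sqrt L-\omega_j)(\sqrt L-\omega_{j+1})\big\}.$$

*(ii) Let $\tilde J\ge J$ be a real function on $(1/L,1/\mu)$. Suppose that Theorem 4.1 remains true with $\tilde J$ in place of $J$, and with some constant independent of $k$ and of the problem in place of 4. Then $\tilde J=J$.*

**Proof.** (i) Put $\ell=k+1$, $N_0=1$ and $N_{j+1}=B_jN_j$. The first term of the minimum gives (2.6) with $u_j=\sqrt{\mu\alpha_j}$. The second gives (2.7) with $u_j=\sqrt{L\alpha_j}$. Lemmas 2.1 and 2.2 provide the problem. Moreover $E_k=\alpha_kN_k\ge N_k/L$, while $E_0\le1/\mu$ by (2.5).

(ii) Given $\alpha\in(1/L,1/\mu)$, define $\alpha'$ in the same interval by

$$1/\sqrt\alpha+1/\sqrt{\alpha'}=\sqrt\mu+\sqrt L.$$

Then

$$\big(1-\sqrt{\mu\alpha}\big)\big(1-\sqrt{\mu\alpha'}\big)=\big(\sqrt{L\alpha}-1\big)\big(\sqrt{L\alpha'}-1\big).$$

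By (4.2) the common value is $\rho=q^2\exp(-J(\alpha)-J(\alpha'))$. Apply (i) to the sequence $\alpha,\alpha',\alpha,\alpha',\dots$. The two terms of each minimum coincide, and $B_jB_{j+1}=\rho^2$. So, for even $k$,

$$e_k\ge\kappa^{-1/2}q^k\exp\Big(-\frac k2\big(J(\alpha)+J(\alpha')\big)\Big).\tag{4.7}$$

Compare this with the assumed upper bound and let $k\to\infty$. We get $\tilde J(\alpha)+\tilde J(\alpha')\le J(\alpha)+J(\alpha')$, and hence $\tilde J(\alpha)=J(\alpha)$. ■

## 5. Algorithm CGETA

The preceding results use the whole history of a run. Relations between consecutive iterates are not enough, as the following example shows. It is of the kind studied by Crowder and Wolfe [4] and Powell [14].

Let $0<r<1$, $\alpha=(1-r)/\mu$, $L=(1+r)^2/\alpha$ and $\cos\varphi=(1+r)/2$. For $A=\operatorname{diag}(\mu,\mu,L)$ and $b=0$ put

$$x_k=r^k\Big(\cos k\varphi,\ \sin k\varphi,\ (-1)^k\frac\mu L\sqrt{\cos\varphi}\Big).$$

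Substitution gives $s_{k+1}=-\alpha g_{k+1}+r^2s_k$, $g_{k+1}^Ts_k=0$ and $g_{k+1}^Tg_k=0$ for all integers $k$. So, if it is entered with the direction $s_0/\alpha$ instead of $-g_0$, ACGMSEC follows this sequence and never restarts. Every step length is $\alpha$, but the error contracts by $1-\mu\alpha$ rather than by $1-\sqrt{\mu\alpha}$. For this reason the algorithm below keeps three scalars of memory.

Assume that $f$ is differentiable and that, for a known $\mu>0$,

$$f(x)\ge f(y)+\nabla f(y)^T(x-y)+\frac\mu2\|x-y\|^2\quad\text{for all }x,y\in R^n.\tag{5.1}$$

In particular $f_k-f^*\le N_k/(2\mu)$ and $\|x_k-x^*\|^2\le N_k/\mu^2$, where still $N_k=\|g_k\|^2$. Put $D_k=f_k-f_{k+1}$. With exact line search in (1.2) we have $g_k^Td_k=-N_k$, so (1.3) reads $\eta_k=6D_k-3\alpha_kN_k$. Define the *corrected step length*

$$\hat\alpha_k=\alpha_k+\frac{\eta_k}{3N_k}=\frac{2D_k}{N_k}\in(0,1/\mu].\tag{5.2}$$

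For quadratics, $\hat\alpha_k=\alpha_k$. The algorithm multiplies the Fletcher–Reeves parameter by a factor which depends on $\eta_k$.

*Step 1.* Given $x_0$ with $g_0\ne0$, set $d_0=-g_0$, $\Delta_0=4N_0/\mu$, $w_0=\Delta_0/2$, $\tau_0=\Delta_0/4$ and $k=0$.

*Step 2.* Find $\alpha_k$ by exact line search and set $x_{k+1}=x_k+\alpha_kd_k$. If $g_{k+1}=0$, stop.

*Step 3.* Compute $u_k=\mu w_k/(\mu w_k+N_k)$ and $m_k=(1-u_k)w_k=u_kN_k/\mu$.

*Step 4.* Compute $\Delta_{k+1}=(1-u_k)\Delta_k+u_km_k-D_k$, $\ \bar w_k=m_k-D_k$ and $\bar\tau_k=(1-u_k)^2\tau_k$.

*Step 5.* If $\bar w_k\ge\bar\tau_k$, set $w_{k+1}=\bar w_k$ and $\tau_{k+1}=\bar\tau_k$. Otherwise *reset*: $w_{k+1}=\Delta_{k+1}/2$ and $\tau_{k+1}=\Delta_{k+1}/4$.

*Step 6.* Set $d_{k+1}=-g_{k+1}+\beta_kd_k$, where

$$\beta_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\cdot\frac{\bar w_k+\eta_k/6}{w_{k+1}}.\tag{5.3}$$

Increase $k$ by one and return to step 2. ■

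The analysis uses the potential of the estimate sequence and geometric descent methods [3, 8, 11]. The role of $\eta_k$ in (5.3) is to keep the auxiliary point of that potential on the search line.

**Proposition 5.1.** *Under (5.1), CGETA is well defined, and $f_k-f^*\le\Delta_k$ as long as $g_k\ne0$.*

**Proof.** We argue by induction, assuming that $w_j,\tau_j>0$ for $j\le k$. Define $v_0=x_0$ and $v_{j+1}=x_j+(2m_j/N_j)d_j$. Since $\bar w_j+\eta_j/6=m_j-\alpha_jN_j/2$, formula (5.3) gives, for $j<k$,

$$v_{j+1}-x_{j+1}=\frac{2w_{j+1}}{N_{j+1}}\,\beta_jd_j.$$

Consequently $g_k^T(v_k-x_k)=0$ and

$$v_{k+1}=(1-u_k)v_k+u_kx_k-\frac{2u_k}\mu g_k.$$

Both relations also hold for $k=0$. Expanding the square, and using convexity of the squared norm and (5.1), we obtain

$$\begin{aligned}\frac\mu4\|v_{k+1}-x^*\|^2&\le(1-u_k)\frac\mu4\|v_k-x^*\|^2+u_k\Big(\frac\mu4\|x_k-x^*\|^2-g_k^T(x_k-x^*)\Big)+u_km_k\\&\le(1-u_k)\frac\mu4\|v_k-x^*\|^2-u_k(f_k-f^*)+u_km_k.\end{aligned}$$

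So $\Psi_k=f_k-f^*+\frac\mu4\|v_k-x^*\|^2$ satisfies $\Psi_{k+1}\le(1-u_k)\Psi_k+u_km_k-D_k$. Since $\Psi_0\le3N_0/(4\mu)\le\Delta_0$, it follows that $\Psi_{k+1}\le\Delta_{k+1}$. If $g_{k+1}\ne0$, then $\Delta_{k+1}>0$, so $w_{k+1}$ and $\tau_{k+1}$ are positive in both branches of step 5. ■

**Theorem 5.1.** *Suppose that $f$ is differentiable and satisfies (5.1). Then CGETA either stops at $x^*$ or converges to $x^*$, and*

$$f_k-f^*\le\frac{5\|g_0\|^2}\mu\exp\Big(-\frac19\sum_{j<k}\sqrt{\mu\hat\alpha_j}\Big).\tag{5.4}$$

*If $f$ is also quadratic, then no reset occurs and the iterates are those of CG.*

**Proof.** Call $i$ the start of a cycle if $i=0$ or if $w_i$ was defined by a reset. For $k$ in this cycle put $\Pi_k=\prod_{j=i}^{k-1}(1-u_j)$, so that $\tau_k=\Pi_k^2w_i/2$. Put also $Z_k=\Delta_k-w_k$, so that $Z_i=w_i=\Delta_i/2$. Step 4 gives

$$\Delta_{k+1}-\bar w_k=(1-u_k)Z_k+u_km_k.$$

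If $w_k\le Z_k$, the right side lies between $m_k$ and $Z_k$, while $\bar w_k\le m_k$. By induction, $w_k\le Z_k\le\Delta_i/2$ throughout the cycle.

This has two consequences. First, $m_k\le(1-u_k)\Delta_k/2$, and so

$$\Delta_{k+1}\le(1-u_k)(1+u_k/2)\Delta_k\le\sqrt{1-u_k}\,\Delta_k.\tag{5.5}$$

Second, if $k+1$ starts the next cycle, then

$$\Delta_{k+1}\le Z_k+\bar\tau_k\le\tfrac34\Delta_i.\tag{5.6}$$

Now let $a_j=\mu\hat\alpha_j/2\le1/2$ and $T_k=\sum_{j=i}^{k-1}\sqrt{a_j}$. Since $D_j/m_j=a_j/u_j$, we have for $i\le j<k$

$$w_{j+1}/w_j=(1-u_j)(1-a_j/u_j)\le\big(1-\sqrt{a_j}\big)^2.$$

Together with $w_k\ge\tau_k$, this gives $\Pi_k^2\le2\exp(-2T_k)$. By (5.5),

$$\frac{\Delta_k}{\Delta_i}\le\Big(\frac{\Delta_k}{\Delta_i}\Big)^{1/3}\le\Pi_k^{1/6}\le2^{1/12}\exp(-T_k/6).\tag{5.7}$$

If $k+1$ starts the next cycle, combine (5.6) and (5.7) with $\Delta_{k+1}\le\Delta_k$ and $T_{k+1}\le T_k+1/\sqrt2$. This yields

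$$\frac{\Delta_{k+1}}{\Delta_i}\le\Big(\frac34\Big)^{2/3}2^{1/12}\exp\Big(\frac1{6\sqrt2}\Big)\exp(-T_{k+1}/6)\le\exp(-T_{k+1}/6),$$

because the constant is less than $0.99$. Multiply these estimates over the completed cycles and use (5.7) for the current one. Since $6\sqrt2<9$ and $4\cdot2^{1/12}<5$, Proposition 5.1 gives (5.4).

For convergence, suppose that the run is infinite. If there are infinitely many resets, then $\Delta_k\to0$ by (5.5) and (5.6). Otherwise the last cycle is infinite, and by (5.5) it suffices to show that $\Pi_k\to0$. If this failed, $w_k\ge\tau_k$ would be bounded away from zero. The gradient is bounded on the compact initial level set, so $u_k$ would also be bounded away from zero. This forces $\Pi_k\to0$, a contradiction. Thus $f_k\to f^*$, and $x_k\to x^*$ by (5.1).

Finally let $f$ be quadratic, so that every $\eta_j=0$. Suppose that no reset has occurred before iteration $k$. By (5.3), $x_0,\dots,x_{k+1}$ are CG iterates. Put $h_j=\prod_{p<j}(1-u_p)^{-1}$. Then $h_{j+1}-h_j=u_jh_{j+1}$, and

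$$m_jh_{j+1}^2-w_jh_j^2=u_jm_jh_{j+1}^2=N_j(h_{j+1}-h_j)^2/\mu.$$

Sum over $j\le k$. Apply (2.3) with $c_j=h_j-1$ for $j\le k+1$, continued as a constant, and recall that $\alpha_jN_j=2D_j$. We obtain

$$\begin{aligned}\bar w_kh_{k+1}^2&=w_0+\sum_{j\le k}\Big[\frac{N_j}\mu(h_{j+1}-h_j)^2-D_jh_{j+1}^2\Big]\\&\ge w_0+\sum_{j\le k}D_j\big[2(h_{j+1}-1)^2-h_{j+1}^2\big]\\&\ge w_0-2(f_0-f^*)\ \ge\ w_0-N_0/\mu=\tau_0.\end{aligned}$$

Here we used $2(h-1)^2-h^2=(h-2)^2-2$. Hence $\bar w_k\ge\bar\tau_k$, and iteration $k$ makes no reset either. ■

## 6. Comparisons

The comparisons in this section are evaluations of the formulas above. No numerical experiments are reported.

In (4.3), a step of length $\alpha$ contributes as much as $1+J(\alpha)/\ln(1/q)$ steps contribute to (1.5). As $\kappa\to\infty$ with $\alpha/\alpha^*>1/4$ fixed, this number tends to $(1+z-\ln z)/2$, where $z=2\sqrt{\alpha/\alpha^*}-1$.

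| $\alpha/\alpha^*$ | 0.3 | 0.5 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|---|
| Equivalent Chebyshev steps | 1.72 | 1.15 | 1 | 1.11 | 2.33 | 8.53 |

Thus, on an ill-conditioned quadratic, a step two orders of magnitude above $\alpha^*$ counts as more than eight worst-case iterations.

Theorem 4.1 is similar in spirit to the sum rules for Jacobi matrices of Killip and Simon [9]. Related asymptotic results start from hypotheses on a spectral measure. Simon [17] proved Cesàro convergence of the recurrence coefficients of regular measures on an interval. Scieur and Pedregosa [16] showed that average-case optimal methods tend to the heavy-ball method under a positivity assumption on the spectral density. Corollary 4.1 concerns a single finite run and assumes only spectral bounds and a lower bound on its error.

Up to scaling, (3.7) is the recursion of accelerated gradient methods with variable steps, for which bounds in terms of sums of square roots are known [15]. There the momentum is designed to fit the recursion. Theorem 3.2 shows that the same recursion is the exact worst case of unmodified CG.

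The hybrid method of [8] also reduces to CG on quadratics. By switching to geometric descent steps, it needs only $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations on smooth uniformly convex functions. CGETA always keeps the form (1.2) and needs no Lipschitz condition, but its guarantee is weaker. The bound (5.4) is a posteriori, we prove no lower bound for $\hat\alpha_j$ on nonquadratic functions, and the constant $1/9$ is not claimed to be sharp.

## 7. Conclusion

On uniformly convex quadratics, the guaranteed progress of the conjugate gradient method, and hence of ACGMSEC, is governed by the square roots of its step lengths. We have found the exact worst case for prescribed step lengths, with and without a lower bound on the spectrum. When the spectrum lies in $[\mu,L]$, every sequence in $(1/L,1/\mu)$ still occurs. However, apart from two steps and a constant factor, each departure from the heavy-ball step improves the Chebyshev bound through a function $J$ which cannot be increased. With known $\mu$ and exact line search, the modified secant quantity $\eta_k$ carries a weaker square-root bound over to all differentiable uniformly convex functions. Two questions remain open: a closed form for the worst case when $\mu$, $L$ and an arbitrary sequence of step lengths are all prescribed, and the best constant in (5.4).
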